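# A Short Proof of the Bahadur Representations for the Median Absolute Deviation

Claude

*Autonomous unpublished manuscript*

### Abstract

Consider an i.i.d. sample from a distribution $F$ with median $\nu$ and median absolute deviation (MAD) $\zeta$. Suppose that $F$ is differentiable at $\nu$ and $\nu\pm\zeta$, with $F'(\nu)>0$ and $F'(\nu-\zeta)+F'(\nu+\zeta)>0$. Then the error of the sample MAD is an average of i.i.d. terms plus a remainder that is $o_p(n^{-1/2})$. If $F$ is twice differentiable at these three points, the remainder is almost surely $O(n^{-3/4}(\log n)^{3/4})$. These are the weak and strong Bahadur representations of Mazumder and Serfling (2009), whose weak version also assumes continuity of $F$ near $\nu\pm\zeta$. We derive both from one finite-sample inequality, proved from first principles. The empirical distribution function is examined only next to the proposed linear approximations of the median and the MAD. Together these take at most $(n+1)^2$ values, so a binomial tail bound and a union bound suffice. The proof also covers modified MADs whose ranks stay a bounded distance from $n/2$.

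*AMS Subject Classification:* Primary 60F15; Secondary 62G20.

*Key words and phrases:* Median absolute deviation; Bahadur representation; Binomial tail bound.

## 1 Introduction

The sample MAD is a median of distances from a center that is itself estimated. Those distances are dependent, so the classical Bahadur representation for a quantile does not apply to them directly. Mazumder and Serfling (2009) obtained strong and weak representations for the MAD under pointwise differentiability conditions. This note gives a short, self-contained proof of both.

We first fix the definitions. Let $X,X_1,X_2,\ldots$ be i.i.d. with distribution function $F$, and let $\widehat F_n$ be the empirical distribution function of $X_1,\ldots,X_n$. The median and the MAD of $F$ are

$$
\nu=\inf\{x:F(x)\ge 1/2\},\qquad \zeta=\inf\{y:P(|X-\nu|\le y)\ge 1/2\}.
$$

One definition will cover the various sample versions. Fix $K\ge1$. Call $z$ a *$K$-median* of $z_1,\ldots,z_n$ if at least $n/2-K$ of the $z_i$ are $\le z$ and at least $n/2-K$ of them are $\ge z$. Throughout, the estimators are arbitrary measurable choices

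$$
\widehat\nu_n=\text{a $K$-median of the }X_i,\qquad
\widehat\zeta_n=\text{a $K$-median of the }|X_i-\widehat\nu_n|,\qquad 1\le i\le n.
$$

An order statistic with rank within $K$ of $n/2$ is a $K$-median, and so is any number between two $K$-medians. The definition therefore includes:

- the usual sample median and MAD, with $K=1$;
- the versions of Mazumder and Serfling with ranks $\lfloor (n+\ell)/2\rfloor$ and $\lfloor (n+m)/2\rfloor$, for fixed $\ell,m\ge1$, with $K=\max\{\ell,m\}$;
- the modified MAD of Tyler (1994) and Gather and Hilker (1997), which averages the deviations of ranks $\lfloor (n+k)/2\rfloor$ and $\lfloor (n+k+1)/2\rfloor$, for fixed $k\ge1$, with $K=k$.

The usual argument expands $\widehat F_n$ at the random points $\widehat\nu_n\pm\widehat\zeta_n$. It must first locate these points, then control $\widehat F_n$ near them, and also deal with ties. We start instead from the proposed linear approximations and check by counting that the estimators lie close to them. The check involves six increments of $\widehat F_n$. The approximations are functions of two binomial counts, so only polynomially many increments can ever be needed, and a union bound handles them all.

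Section 2 states the results and discusses earlier work. Section 3 proves the basic inequality and the strong representation. Section 4 deduces the weak representation from the same inequality.

## 2 The Strong and Weak Representations

Write

$$
A=\{\nu-\zeta,\ \nu,\ \nu+\zeta\},\qquad g=F'(\nu-\zeta)+F'(\nu+\zeta),\qquad \beta=F'(\nu-\zeta)-F'(\nu+\zeta).
$$

We use two conditions.

**(D1)** $F$ is differentiable at each point of $A$, with $F'(\nu)>0$ and $g>0$.

**(D2)** Condition (D1) holds, and $F$ is twice differentiable at each point of $A$.

These are conditions (W) and (S) of Mazumder and Serfling without their requirement that $F$ be continuous in neighborhoods of $\nu\pm\zeta$. One of the two derivatives $F'(\nu\pm\zeta)$ may vanish. Under (D1) there is no atom in $A$, so the definitions of $\nu$ and $\zeta$ give

$$
\zeta>0,\qquad F(\nu)=1/2,\qquad F(\nu+\zeta)-F(\nu-\zeta)=1/2. \tag{1}
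$$

The linear approximations to $\widehat\nu_n-\nu$ and $\widehat\zeta_n-\zeta$ are

$$
L_n=\frac{1/2-\widehat F_n(\nu)}{F'(\nu)},\qquad
Y_n=\frac{1/2-[\widehat F_n(\nu+\zeta)-\widehat F_n(\nu-\zeta)]}{g}+\frac{\beta}{g}\,L_n, \tag{2}
$$

and the remainder to be bounded is

$$
\Delta_n=\widehat\zeta_n-\zeta-Y_n.
$$

**Theorem 1** (Strong representation). *If (D2) holds, then with probability one*

$$
\Delta_n=O\big(n^{-3/4}(\log n)^{3/4}\big),\qquad n\to\infty.
$$

**Theorem 2** (Weak representation). *If (D1) holds, then $\Delta_n=o_p(n^{-1/2})$ as $n\to\infty$.*

By (1), $Y_n$ is an average of bounded i.i.d. variables with mean zero. Let $\sigma^2$ be their variance. As Mazumder and Serfling observe, the classical limit theorems then carry over to the MAD.

**Corollary 3.** *Under (D1), $n^{1/2}(\widehat\zeta_n-\zeta)$ converges in distribution to $N(0,\sigma^2)$. Under (D2), with probability one,*

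$$
\limsup_{n\to\infty}\Big(\frac{n}{2\log\log n}\Big)^{1/2}(\widehat\zeta_n-\zeta)=\sigma.
$$

**Remark 4** *The sign of $\beta$.* Display (7) in the May 2009 manuscript of Mazumder and Serfling has a minus sign where (2) has $+\beta/g$. This is a misprint: their displays (18) and (19) give the plus sign, which is also the form used by Bräutigam and Kratz (2019). The two versions differ by $2\beta L_n/g$, and $n^{1/2}L_n$ has a nondegenerate normal limit. Hence the version with the minus sign fails whenever $\beta\ne0$. □

**Remark 5** *By-products.* The following are verified at the end of Section 3.

(i) Both theorems also hold with $\widehat\nu_n-\nu-L_n$ in place of $\Delta_n$. The representation for the median is thus an output of the proof.

(ii) Under (D2), the almost sure bound improves to $O(n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4})$, the rate that Bahadur (1966) found for a single quantile. We do not claim that this rate is exact. □

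**Remark 6** *Relation to earlier work.* (i) Weak representations under stronger conditions appear in Hall and Welsh (1985), Welsh (1986), and Chen and Giné (2004). An approach through Hadamard differentiability, which assumes a continuous density near $\nu\pm\zeta$, is in van der Vaart (1998, Chapter 21).

(ii) The closest work is Mazumder and Serfling (2009), who split $\Delta_n$ into six terms. Their strong result uses an exponential inequality for the MAD from Serfling and Mazumder (2009), an analysis of ties, Bahadur's oscillation lemma, and Bahadur's theorem for the median. Their weak result needs a further argument, based on a lemma and a theorem of Ghosh (1971). Liu, Liu and Hu (2018) follow this plan for the bootstrap MAD, and Yao and Hoorn (2026) follow its weak version. The proof below needs none of these ingredients, nor any weak convergence of empirical processes.

(iii) The individual tools below are familiar. Locating a quantile through the values of $\widehat F_n$ on either side of it is standard, and underlies Ghosh (1971). Moving the center by the triangle inequality is the device used in the MAD tail bounds cited in (ii). Bahadur (1966) applies a binomial bound at finitely many grid points and then interpolates. Using the discreteness of a statistic to avoid a uniform estimate recalls Le Cam's discretized estimators (see van der Vaart, 1998, Section 5.7). The simplification here comes from testing at $(L_n,Y_n)$, which is already discrete and whose size is known in advance. □

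## 3 Proof of the Strong Representation

Assume (D1), and put

$$
b=\tfrac15\min\{F'(\nu),g\},\qquad H_n=\max\{|L_n|,|Y_n|\},
$$

$$
\omega(r)=\max_{a\in A}\ \sup_{|s|\le r}\,|F(a+s)-F(a)-F'(a)s|.
$$

As $r\downarrow0$, we have $\omega(r)=o(r)$ under (D1). Under (D2), Taylor's theorem in Young's form gives $\omega(r)=O(r^2)$.

Lemmas 8 and 10 below use only (D1). They provide constants $c_1,c_2>0$, depending only on $F$, such that

$$
P(|\Delta_n|>2\varepsilon)\le 4e^{-c_1nh^2}+12(n+1)^2e^{-c_2n\varepsilon^2/h} \tag{3}
$$

whenever

$$
0<\varepsilon\le h<\zeta/2,\qquad \omega(3h)\le b\varepsilon,\qquad K/n<b\varepsilon. \tag{4}
$$

**Proof of Theorem 1.** Choose $M>0$ with $c_1M^2\ge2$ and $c_2M^2\ge4$. Take

$$
h=M(\log n/n)^{1/2},\qquad \varepsilon=h^{3/2}.
$$

Since $\omega(3h)=O(h^2)=o(\varepsilon)$ and $n\varepsilon\to\infty$, condition (4) holds for large $n$. Also $n\varepsilon^2/h=nh^2=M^2\log n$. The right side of (3) is therefore at most $4n^{-2}+12(n+1)^2n^{-4}$, which is summable. By the Borel–Cantelli lemma, almost surely $|\Delta_n|\le 2M^{3/2}(\log n/n)^{3/4}$ for all large $n$. □

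It remains to prove (3). The only probability estimate required is the following standard form of the Bernstein–Chernoff bound.

**Lemma 7.** *If $Z$ is Binomial$(n,q)$, $q\le Q$ and $0<t\le2Q$, then*

$$
P(|Z/n-q|>t)\le 2e^{-nt^2/(4Q)}.
$$

**Proof.** For $|\lambda|\le1$,

$$
Ee^{\lambda(Z-nq)}\le \exp\{nq(e^\lambda-1-\lambda)\}\le e^{nQ\lambda^2}.
$$

Apply Markov's inequality with $\lambda=\pm t/(2Q)$. □

**Lemma 8.** *Under (D1) there is $c_1>0$ such that $P(H_n>h)\le4e^{-c_1nh^2}$ for all $n$ and all $h>0$.*

**Proof.** By (1), each of the counts

$$
Z_1=n\widehat F_n(\nu),\qquad Z_2=n[\widehat F_n(\nu+\zeta)-\widehat F_n(\nu-\zeta)]
$$

is Binomial$(n,1/2)$. By (2), $H_n\le C\max_j|Z_j/n-1/2|$ for a constant $C$ depending only on $F$. If $h\le C$, apply Lemma 7 with $Q=1/2$ and $t=h/C$, which gives $c_1=1/(2C^2)$. If $h>C$, the probability is zero. □

The next lemma is deterministic. Define

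$$
R_n(a,s)=\widehat F_n(a+s)-\widehat F_n(a)-F'(a)s,\qquad a\in A.
$$

Given $\varepsilon>0$ and real numbers $u,v$, let $T(u,v)$ consist of the six pairs $(a,s)$ given by

$$
(\nu,\ u\pm\varepsilon),\qquad \big(\nu+\zeta,\ u+(v\pm\varepsilon)\big),\qquad \big(\nu-\zeta,\ u-(v\pm\varepsilon)\big).
$$

**Lemma 9.** *Assume (D1). Suppose that $K/n<b\varepsilon$, that $\zeta+Y_n>\varepsilon$, and that $|R_n(a,s)|\le2b\varepsilon$ for every $(a,s)\in T(L_n,Y_n)$. Then*

$$
|\widehat\nu_n-\nu-L_n|\le\varepsilon\qquad\text{and}\qquad|\Delta_n|\le2\varepsilon.
$$

**Proof.** Put $x=\nu+L_n$ and $y=\zeta+Y_n$. The definitions (2) say precisely that

$$
\widehat F_n(\nu)+F'(\nu)L_n=\tfrac12,
$$

$$
\big[\widehat F_n(\nu+\zeta)+F'(\nu+\zeta)(L_n+Y_n)\big]-\big[\widehat F_n(\nu-\zeta)+F'(\nu-\zeta)(L_n-Y_n)\big]=\tfrac12 .
$$

The hypothesis on $R_n$ therefore gives

$$
\big|\widehat F_n(x\pm\varepsilon)-\big(\tfrac12\pm F'(\nu)\varepsilon\big)\big|\le2b\varepsilon, \tag{5}
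$$

$$
\big|\widehat F_n\big(x+(y\pm\varepsilon)\big)-\widehat F_n\big(x-(y\pm\varepsilon)\big)-\big(\tfrac12\pm g\varepsilon\big)\big|\le4b\varepsilon. \tag{6}
$$

Recall that $F'(\nu)\ge5b$, $g\ge5b$ and $nb\varepsilon>K$.

By (5), more than $n/2+K$ observations are $\le x+\varepsilon$, and fewer than $n/2-K$ are $\le x-\varepsilon$. The definition of a $K$-median then forces $|\widehat\nu_n-x|\le\varepsilon$.

By (6), the interval $(x-y-\varepsilon,\ x+y+\varepsilon]$ contains more than $n/2+K$ observations. Each of them satisfies $|X_i-\widehat\nu_n|\le y+2\varepsilon$. Hence $\widehat\zeta_n\le y+2\varepsilon$.

Again by (6), the interval $(x-y+\varepsilon,\ x+y-\varepsilon]$ contains fewer than $n/2-K$ observations. These include every $X_i$ with $|X_i-\widehat\nu_n|<y-2\varepsilon$. Hence $\widehat\zeta_n\ge y-2\varepsilon$. □

**Lemma 10.** *Under (D1) there is $c_2>0$ such that, whenever (4) holds,*

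$$
P(H_n\le h,\ |\Delta_n|>2\varepsilon)\le12(n+1)^2e^{-c_2n\varepsilon^2/h}.
$$

**Proof.** Put $B=b+3\max_{a\in A}F'(a)$ and $c_2=b^2/(4B)$. Fix $a\in A$ and a nonrandom $s$ with $|s|\le3h$. The count $Z=n|\widehat F_n(a+s)-\widehat F_n(a)|$ is Binomial$(n,q)$, where by (4)

$$
q=|F(a+s)-F(a)|\le3hF'(a)+\omega(3h)\le Bh.
$$

Since $F$ and $\widehat F_n$ are both nondecreasing, $|R_n(a,s)|\le|Z/n-q|+\omega(3h)$. Lemma 7 with $Q=Bh$ and $t=b\varepsilon$ now gives

$$
P(|R_n(a,s)|>2b\varepsilon)\le2e^{-c_2n\varepsilon^2/h}. \tag{7}
$$

The pair $(L_n,Y_n)$ is a fixed function of the counts $Z_1,Z_2\in\{0,\ldots,n\}$. It therefore lies in a nonrandom set of at most $(n+1)^2$ pairs $(u,v)$. Let $\mathcal T$ be the union of the sets $T(u,v)$ over those pairs with $|u|,|v|\le h$. Then $\mathcal T$ is nonrandom and has at most $6(n+1)^2$ elements $(a,s)$, each with $|s|\le3h$.

If $H_n\le h$, then $T(L_n,Y_n)\subset\mathcal T$ and $\zeta+Y_n\ge\zeta-h>\varepsilon$. If also $|\Delta_n|>2\varepsilon$, then Lemma 9 shows that $|R_n(a,s)|>2b\varepsilon$ for some $(a,s)\in\mathcal T$. Summing (7) over $\mathcal T$ proves the lemma. □

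Adding the bounds in Lemmas 8 and 10 gives (3), and the proof of Theorem 1 is complete.

**Verification of Remark 5.** For (i), Lemma 9 bounds $|\widehat\nu_n-\nu-L_n|$ on the same event as $|\Delta_n|$. So (3) holds for this remainder as well, and both theorems are deduced from (3) alone.

For (ii), take $h=M(\log\log n/n)^{1/2}$ with $M$ a large constant. The classical law of the iterated logarithm for $Z_1$ and $Z_2$ shows that almost surely $H_n\le h$ for all large $n$. With $\varepsilon=\{4h\log n/(c_2n)\}^{1/2}$, condition (4) holds for large $n$ under (D2), and the bound in Lemma 10 equals $12(n+1)^2n^{-4}$. The Borel–Cantelli lemma gives the stated rate. □

## 4 Proof of the Weak Representation

**Proof of Theorem 2.** Fix $0<\delta\le M$, and take $h=Mn^{-1/2}$ and $\varepsilon=\delta n^{-1/2}$. Under (D1) we have $\omega(3h)=o(n^{-1/2})$, so (4) holds for large $n$. Inequality (3) becomes

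$$
P(n^{1/2}|\Delta_n|>2\delta)\le4e^{-c_1M^2}+12(n+1)^2e^{-c_2\delta^2n^{1/2}/M}.
$$

Let $n\to\infty$ and then $M\to\infty$. □
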